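# A Short Validity Proof for the Compact Formulation of the Anchor-Robust Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** project scheduling, anchored jobs, robust 2-stage optimization, dominance, mixed-integer programming.

## 1 Introduction

A project plan is usually fixed before the true durations of its jobs are known. When some jobs run late the plan must be repaired, and a planner would like certain starting times to survive every repair. Jobs with such a guarantee are called *anchored*. The anchoring criterion comes from (Bendotti *et al.* 2017). The Anchor-Robust Project Scheduling Problem (AnchRob) of (Bendotti *et al.* 2019) asks for a plan that meets a deadline and anchors a set of jobs of maximum weight.

The main theorem of (Pass-Lanneau *et al.*), their Theorem 1, states that a compact mixed-integer program $\mathcal F_{zh}$ is a valid formulation of (AnchRob). The difficulty is that $\mathcal F_{zh}$ cuts off some feasible plans, so one must show that no anchored set is lost. That paper omits its proofs. The closest earlier work, and the simplest proof we know of, is (Bendotti *et al.* 2021, Theorem 1 and Proposition 2). It first invokes a longest-path characterization of anchored sets from (Bendotti *et al.* 2019). It then takes the earliest schedule of an auxiliary graph, cuts a longest path of this graph at its last anchored vertex, and concludes with an inequality between nominal and worst-case path lengths.

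**Contributions.** We prove the validity of $\mathcal F_{zh}$ directly from the definition of anchored jobs, with none of the steps above. The idea is to *start each job at the earliest time it receives in the given plan or in any of its repairs*. Anchored jobs do not move under this operation, and the constraints of $\mathcal F_{zh}$ follow in one line. The proof covers every nonempty set of nonnegative disruptions for which the coefficients of $\mathcal F_{zh}$ are finite, hence the full original statement.

Two ingredients are classical: precedence constraints are preserved by componentwise minima, and a schedule can be repaired by the forward pass of the critical path method. Our contribution is to take the minimum across scenarios in order to obtain the dominance. We have not seen this argument in earlier work on (AnchRob).

Section 2 gives the definitions and Section 3 the proof. Section 4 derives two consequences, including the validity of the second formulation of (Pass-Lanneau *et al.*).

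## 2 The Anchor-Robust Project Scheduling Problem

Let $J$ be a nonempty finite set of jobs. Let $G$ be an acyclic digraph on $\bar J=J\cup\{s,t\}$ in which every job lies on a path from the source $s$ to the sink $t$. We write $i\preceq j$ if $G$ has an $i$–$j$ path, and $i\prec j$ if moreover $i\ne j$. The remaining data are processing times $p\in\mathbb R_+^J$, weights $a\in\mathbb R_+^J$, a deadline $M\ge0$, and a nonempty *uncertainty set* $\Delta\subseteq\mathbb R_+^J$.

For $\delta\in\mathbb R_+^J$, the graph $G(p+\delta)$ gives length $p_i+\delta_i$ to each arc $(i,j)$ of $G$, with $p_s=\delta_s=0$. A *schedule* of $G(p+\delta)$ is a vector $x\in\mathbb R_+^{\bar J}$ with $x_j\ge x_i+p_i+\delta_i$ on every arc $(i,j)$. A *baseline schedule* is a schedule $x$ of $G(p)$ with $x_t\le M$. Some authors also require $x_s=0$; all constructions below preserve this requirement.

Let $x$ be a baseline schedule and $H\subseteq J$. A *repair* of $(x,H)$ for $\delta$ is a schedule of $G(p+\delta)$ that agrees with $x$ on $H$. The set $H$ is *anchored* w.r.t. $x$ if a repair exists for every $\delta\in\Delta$. Problem (AnchRob) is to maximize $\sum_{i\in H}a_i$ over the pairs $(x,H)$ with this property.

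For $i\preceq j$, let $L_\delta(i,j)$ be the maximum length of an $i$–$j$ path in $G(p+\delta)$, so that $L_\delta(j,j)=0$. Set $L_\Delta(i,j)=\sup_{\delta\in\Delta}L_\delta(i,j)$. These values are coefficients of the formulation and are assumed finite. Summing the arc constraints along a longest path shows that every schedule $y$ of $G(p+\delta)$ satisfies

$$y_j\ \ge\ y_i+L_\delta(i,j)\qquad\text{whenever } i\preceq j. \tag{1}$$

## 3 The compact formulation

### 3.1 Statement

The formulation of (Pass-Lanneau *et al.*) is the following. We leave out the pairs $i,j$ for which $i\prec j$ fails, since their constraints are void.

$$
(\mathcal F_{zh})\qquad
\begin{array}{lll}
\max & \sum_{i\in J}a_ih_i\\[2pt]
\text{s.t.} & z_j-z_i\ge L_0(i,j)+\big(L_\Delta(i,j)-L_0(i,j)\big)h_j & \forall i\in\bar J,\ j\in J,\ i\prec j\\
& z_t-z_i\ge L_0(i,t) & \forall i\in J\\
& z_t\le M\\
& z\in\mathbb R_+^{\bar J},\quad h\in\{0,1\}^J
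\end{array}
$$

Throughout, $h$ is the incidence vector of a set $H\subseteq J$. The pair $(z,h)$ is feasible if and only if $z$ is a baseline schedule and

$$z_j\ \ge\ z_i+L_\delta(i,j)\qquad\text{for all } j\in H,\ i\prec j,\ \delta\in\Delta. \tag{2}$$

Indeed, (2) restates the constraints with $h_j=1$, and a baseline schedule satisfies all the others by (1) with $\delta=0$. Conversely, since $L_\Delta\ge L_0$, a feasible $z$ satisfies $z_j-z_i\ge L_0(i,j)\ge p_i$ on every arc $(i,j)\neq(s,t)$. A possible arc $(s,t)$ is respected because $z_s\le z_i\le z_t$ for any job $i$.

**Theorem 1.** *Formulation $\mathcal F_{zh}$ is valid for (AnchRob). More precisely:*

*(i) If $H$ is anchored w.r.t. a baseline schedule $x$, then $(z,h)$ is feasible for some $z\le x$ that agrees with $x$ on $H$.*

*(ii) If $(z,h)$ is feasible, then $z$ is a baseline schedule and $H$ is anchored w.r.t. $z$.*

### 3.2 Proof

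*(i)* Choose a repair $x^\delta$ for each $\delta\in\Delta$. Let $R=\{x\}\cup\{x^\delta:\delta\in\Delta\}$, and define

$$z_i=\inf_{y\in R}\,y_i\qquad(i\in\bar J).$$

Then $0\le z\le x$, so $z_t\le M$. All vectors of $R$ agree with $x$ on $H$, hence so does $z$. Disruptions are nonnegative, so for every arc $(i,j)$ and every $y\in R$ we have $y_j\ge y_i+p_i\ge z_i+p_i$. Thus $z_j\ge z_i+p_i$, and $z$ is a baseline schedule. Finally, for $j\in H$, $i\prec j$ and $\delta\in\Delta$, inequality (1) gives

$$z_j\;=\;x^\delta_j\;\ge\;x^\delta_i+L_\delta(i,j)\;\ge\;z_i+L_\delta(i,j),$$

which is (2).

*(ii)* We saw in Section 3.1 that $z$ is a baseline schedule satisfying (2). Fix $\delta\in\Delta$ and delay each job as much as its predecessors require:

$$y_j=\max_{i\preceq j}\big(z_i+L_\delta(i,j)\big)\qquad(j\in\bar J).$$

The term $i=j$ gives $y\ge z\ge0$. For an arc $(j,k)$, each path ending at $j$ extends to $k$, so $y_k\ge y_j+p_j+\delta_j$. For $j\in H$, no term exceeds $z_j$ by (2), so $y_j=z_j$. Hence $y$ is a repair of $(z,H)$ for $\delta$.

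By (i) and (ii), the two problems have the same feasible sets $H$, and both give $H$ the value $\sum_{i\in H}a_i$. ∎

Note that $x$ itself need not satisfy (2). Take the path $s\to1\to2\to t$ with $p=(1,1)$, $\Delta=[0,1]\times\{0\}$ and $M=3$. The set $H=\{2\}$ is anchored w.r.t. $x=(0,1,2,3)$, since $(0,0,2,3)$ is a repair for every $\delta\in\Delta$. Yet $x_2-x_1=1<2=L_\Delta(1,2)$. The construction in (i) returns $z=(0,0,2,3)$.

## 4 Consequences

The assumptions of Section 2 remain in force. Nothing in this section is needed for Theorem 1.

### 4.1 Which schedules the formulation keeps

The rule that no job may start before its planned time is known as *railway scheduling*; see, e.g., (Tian and Demeulemeester 2014). The proof above shows that $\mathcal F_{zh}$ is an exact model of anchoring under this rule.

**Proposition 1.** *Let $z$ be a baseline schedule. Then $(z,h)$ is feasible for $\mathcal F_{zh}$ if and only if, for every $\delta\in\Delta$, the pair $(z,H)$ has a repair $y\ge z$.*

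*Proof.* If $(z,h)$ is feasible, the repairs built in (ii) satisfy $y\ge z$. Conversely, apply the construction in (i) to $x=z$ and to repairs $x^\delta\ge z$. The infimum is $z$ itself, so $(z,h)$ is feasible. ∎

### 4.2 The formulation in anchoring variables

For completeness we deduce Theorem 2 of (Pass-Lanneau *et al.*). No simplification is claimed here. The argument combines the projection of (Bendotti *et al.* 2021, Proposition 3) with the path inequality used in the proof of their Theorem 1.

A *chain* is a sequence $P$ of the form $s=i_0\prec i_1\prec\dots\prec i_m=t$. Its set of jobs is $V(P)=\{i_1,\dots,i_{m-1}\}$, and its length is

$$\ell(P)=\sum_{r=1}^{m-1}L_\Delta(i_{r-1},i_r)+L_0(i_{m-1},t).$$

**Theorem 2.** *A set $H\subseteq J$ is anchored w.r.t. some baseline schedule if and only if*

$$\sum_{i\in V(P)}h_i\le|V(P)|-1\qquad\text{for every chain $P$ with }\ell(P)>M. \tag{3}$$

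*Proof.* For $i\prec j$, set $w(i,j)=L_\Delta(i,j)$ if $j\in H$, and $w(i,j)=L_0(i,j)$ otherwise. By Theorem 1, $H$ is anchored w.r.t. some baseline schedule if and only if there is $z\ge0$ with $z_t\le M$ and $z_j-z_i\ge w(i,j)$ for all $i\prec j$.

Such a vector $z$ exists if and only if every chain has $w$-length at most $M$. For necessity, sum the constraints along the chain. For sufficiency, let $z_s=0$ and let $z_j$ be the maximum $w$-length of a sequence $s\prec\dots\prec j$.

Let $k\prec i\prec j$ with $i\notin H$. Concatenating paths gives $L_0(k,i)+L_\delta(i,j)\le L_\delta(k,j)$ for every $\delta\ge0$, and therefore $w(k,i)+w(i,j)\le w(k,j)$. So deleting a job outside $H$ from a chain does not decrease its $w$-length, and it suffices to consider chains with $V(P)\subseteq H$. The $w$-length of such a chain is $\ell(P)$, and (3) says exactly that none of them has $\ell(P)>M$. ∎

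## References

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Quilliot, 2017, "Anchored reactive and proactive solutions to the CPM-scheduling problem", *European Journal of Operational Research*, Vol. 261, pp. 67–74.

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2019, "The Anchor-Robust Project Scheduling Problem", *Preprint* hal-02144834. Published in *Operations Research*, 2023, doi:10.1287/opre.2022.2315.

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2021, "Dominance-based linear formulation for the Anchor-Robust Project Scheduling Problem", arXiv:2106.12055.

A. Pass-Lanneau, P. Bendotti, Ph. Chrétienne, P. Fouilhoux, "Mixed-Integer Programming Formulations for the Anchor-Robust Project Scheduling Problem", *Extended abstract*.

W. Tian and E. Demeulemeester, 2014, "Railway scheduling reduces the expected makespan over roadrunner scheduling in a multi-mode project scheduling environment", *Annals of Operations Research*, doi:10.1007/s10479-012-1277-0.
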